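\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal Dividend Barriers under a Reduced-Form\\ Liquidation Model with Log-Convex Loss Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avanzi, Wong and Zhu studied a firm with a diffusion surplus that is liquidated at a surplus-dependent rate while in distress and may not pay dividends below a solvency level. Under a transversality condition they proved that a barrier strategy is optimal. We extend this theorem to a surplus that also suffers compound Poisson losses with a log-convex tail. The volatility may be any locally bounded, non-degenerate function of the surplus, and the liquidation intensity any bounded function on the distress zone. Besides transversality, the drift must satisfy an explicit curvature condition. This condition involves the losses only through the exponential decay rate of their tail, holds for every concave drift, and is void when there are no losses. For exponential losses it is exact: if a right-continuous drift violates it, then for some volatility, solvency level and constant shift of the drift no barrier strategy is optimal. Under the assumptions of the main theorem, we also prove that every recovery buffer, combined with a solvency level near the original optimal barrier, raises both shareholder value and expected survival time. Avanzi, Wong and Zhu had found such an improvement numerically.
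\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A firm that becomes insolvent often continues to trade for a while, and a solvent firm with thin capital is often barred from paying dividends. \citet{AWZ} capture both facts with three thresholds $a_0<a_d\le a_s$. The firm is closed when its surplus reaches $a_0$. In the distress zone $(a_0,a_d)$ it is closed at a rate $\omega$ that depends on the surplus. Dividends are allowed only in the unregulated zone $[a_s,\infty)$. Their main result (Theorem~3.3 there) concerns a diffusion surplus whose drift $\mu$ satisfies $\sup_{x\ge a_s}\mu'(x)<\delta$, where $\delta$ is the discount rate. It states that a barrier strategy maximises expected discounted dividends.

A diffusion can only drift into distress gradually. Insurers and banks are also exposed to single large losses, which can carry a well-capitalised firm past the solvency level and the distress level at once. We add such losses to the model and ask two questions.
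\begin{itemize}
\item When is a barrier strategy still optimal?
\item Can a recovery buffer always be paired with a dividend restriction so that both shareholder value and expected survival time increase?
\end{itemize}

Jumps change the first question substantially. For a diffusion, everything below $a_s$ affects the unregulated zone through a single boundary condition. With jumps, the equation above $a_s$ involves the whole value function below $a_s$, where it may switch several times between convexity and concavity \citep[Example~2]{AWZ}. The known methods for L\'evy processes deal with such non-local terms through translation invariance, which is lost once the coefficients depend on the surplus.

\subsection{Related literature}

Three lines of work bear on the problem.

\textbf{Diffusions with general coefficients.} Barrier optimality under $\mu'\le\delta$ goes back to \citet{SLG}, and \citet{Paulsen} introduced a solvency constraint. \citet{Saarinen} has recently given necessary and sufficient conditions for barrier optimality for one-dimensional diffusions. Like \citet{AWZ}, these papers assume continuous paths.

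\textbf{Surplus processes with jumps.} Barriers need not be optimal for general claim distributions \citep{AM}. For spectrally negative L\'evy processes they are optimal if the L\'evy density is completely monotone \citep{Loeffen}, and more generally if the L\'evy tail is log-convex \citep{LR}. Less is known for surplus-dependent coefficients. \citet{AT} prove barrier optimality in the compound Poisson model with interest and exponential claims. \citet{AR} describe optimal payouts for a class of jump-diffusions in terms of an increasing solution of the generator equation. \citet{MP} consider a surplus-dependent premium, with classical ruin and no Brownian term. They give a generator criterion for barrier optimality, and state sufficient conditions that pair a convex claim density with a concave premium, or a decreasing density with a bound on the slope of the premium. In our model a slope bound is not enough, even for exponential claims (Theorem~\ref{thm:sharp}).

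\textbf{Reduced-form liquidation.} The liquidation intensity was introduced into dividend problems by \citet{AGS}. Apart from \citet{AWZ}, the work closest to ours is \citet{MR}. They prove barrier optimality for a spectrally negative L\'evy process with a log-convex tail and a non-increasing, ultimately constant intensity. Their proof writes the derivative of the Omega scale function of \citet{LP} as a mixture of log-convex functions. \citet{BER} and \citet{XLXP} study variants in which dividends may be paid during distress.

We borrow the mixture representation from \citet{MR}, and the last comparison in the verification from \citet{Loeffen}. In place of log-convexity of scale functions we use reverse-regular kernels in the sense of \citet{Karlin}, together with the observation of \citet{QS} that single crossing of a mixture can be checked on pairs.

\subsection{Statement of contributions}

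\textbf{Barrier optimality with jumps.} Theorem~\ref{thm:main} proves that a barrier strategy is optimal for compound Poisson losses with a log-convex tail. The drift must satisfy the transversality condition \eqref{eq:T} and the curvature conditions of Assumption~\ref{ass:J}. No shape condition is placed on the volatility or on the bounded intensity $\omega$. Without losses the curvature conditions disappear, and we recover the main theorem of \citet{AWZ} for bounded $\omega$. To our knowledge the result is new even for classical ruin and constant drift, as soon as the volatility depends on the surplus. We require finite jump activity and a non-degenerate Brownian term, so the L\'evy results above are not contained in ours in their full generality.

\textbf{Exactness of the drift condition.} For exponential losses and a right-continuous drift satisfying \eqref{eq:T}, Theorem~\ref{thm:sharp} shows that the curvature conditions cannot be weakened. They hold if and only if a barrier is optimal for all volatilities, all constant shifts of the drift and all solvency levels $a\ge a_s$.

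\textbf{A Pareto improvement for every buffer.} The central economic finding of \citet{AWZ} is a numerical example in which a buffer and a dividend restriction together improve on immediate liquidation. Under the assumptions of Theorem~\ref{thm:main}, with or without jumps, Theorem~\ref{thm:pareto} proves that this can be achieved for every buffer. It suffices to set the solvency level at or near the barrier that was optimal before the buffer was introduced.

\subsection{Paper structure}

Section~\ref{sec:model} sets out the model and Section~\ref{sec:value} solves the control problem. Section~\ref{sec:survival} treats survival times and the Pareto improvement. Section~\ref{sec:exp} is devoted to exponential losses, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Mathematical formulation}\label{sec:model}

Fix $\delta>0$ and thresholds $a_0\le a_d\le a_s$. Let $W$ be a standard Brownian motion. Let $S$ be an independent compound Poisson process with finite L\'evy measure $\nu$ on $(0,\infty)$, and write $\bar\nu(t)=\nu((t,\infty))$. We allow $\nu=0$. If $D_t$ denotes cumulative dividends, the surplus follows
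\begin{equation}\label{eq:SDE}
dR_t=\mu(R_{t-})\,dt+\sigma(R_{t-})\,dW_t-dS_t-dD_t,\qquad R_{0-}=x,
\end{equation}
up to $\tau=\inf\{t\ge0:R_t\le a_0\}$.

The following regularity is assumed throughout. The functions $\mu$, $\sigma>0$ and $\omega\ge0$ are Borel on $[a_0,\infty)$, and $\mu$, $\sigma$, $1/\sigma$ and $\omega$ are bounded on bounded sets. The intensity $\omega$ vanishes on $[a_d,\infty)$, and $\mu$ is locally Lipschitz on $[a_s,\infty)$. Zone-dependent Lipschitz coefficients are a special case.

\begin{definition}
An \emph{admissible strategy} consists of a filtered probability space on which $W$ and $S$ are a Brownian motion and a compound Poisson process as above, a non-decreasing adapted c\`adl\`ag process $D$ with $D_{0-}=0$, and an adapted c\`adl\`ag solution $R$ of \eqref{eq:SDE}, such that
\[
\int_{[0,\tau]}\mathbf 1_{\{R_t<a_s\}}\,dD_t=0.
\]
Thus every payment must leave a surplus of at least $a_s$. We write $D\in\Pi$.
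\end{definition}

Let $\mathbf e$ be an independent unit exponential variable. The liquidation time is $T^D=\tau\wedge\inf\{t:\int_0^t\omega(R_s)\,ds>\mathbf e\}$. Integrating out $\mathbf e$ gives
\begin{equation}\label{eq:perf}
\mathcal P_D(x):=\E_x\int_{[0,T^D]}e^{-\delta t}\,dD_t=\E_x\int_{[0,\tau]}Z_t\,dD_t,
\qquad Z_t=e^{-\int_0^t(\delta+\omega(R_s))\,ds}.
\end{equation}
Shareholder value is $V(x)=\sup_{D\in\Pi}\mathcal P_D(x)$. A strategy is called \emph{optimal} if it attains $V(x)$ for every initial surplus $x$.

We use the transversality condition
\begin{equation}\label{eq:T}
\mu'\le\delta\ \text{ a.e.\ on }[a_s,\infty),\qquad \lim_{x\to\infty}(\delta x-\mu(x))=\infty,
\end{equation}
which follows from $\sup_{x\ge a_s}\mu'(x)<\delta$. When there are losses we need more.

\begin{assumption}\label{ass:J}
Either $\nu=0$, or the following three conditions hold.
\begin{itemize}
\item[(J1)] The tail $\bar\nu$ is positive and log-convex on $[0,\infty)$. We write
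\[
\alpha=-\lim_{t\to\infty}t^{-1}\log\bar\nu(t)\in[0,\infty).
\]
\item[(J2)] On $[a_s,\infty)$ the right derivative $\mu'$ exists and $e^{\alpha x}(\delta-\mu'(x))$ is non-decreasing.
\item[(J3)] For $a_0\le x<a_s$,
\[
\mu(x)\le\bar\mu(x):=\mu(a_s)-\delta(a_s-x)+(\delta-\mu'(a_s))\int_0^{a_s-x}e^{\alpha t}\,dt .
\]
\end{itemize}
\end{assumption}

We set $\bar\mu=\mu$ on $[a_s,\infty)$. Condition (J1) covers Pareto (Lomax) losses, mixtures of exponentials, and gamma and Weibull losses with shape parameter at most one.

\begin{remark}\label{rem:geometry}
Put $\xi(x)=\int_0^xe^{-\alpha t}\,dt$ and regard $\mu(x)-\delta x$ as a function of $\xi$. Then (J2) says that this function is concave on the unregulated zone. Condition (J3) says that to the left of that zone it lies below its right tangent at $a_s$. This has three consequences.
\begin{itemize}
\item[(i)] The pair (J2)--(J3) is preserved if $a_s$ is raised or a constant is added to $\mu$. So is \eqref{eq:T}.
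\item[(ii)] If $\mu\in C^2[a_0,\infty)$, both conditions follow from $\mu''\le\alpha(\delta-\mu')$. Lighter tails therefore permit more convexity.
\item[(iii)] If $\mu$ is concave on $[a_0,\infty)$ and satisfies \eqref{eq:T}, both conditions hold for $\alpha=0$. Since $\delta-\mu'\ge0$ on $[a_s,\infty)$, they then hold for every $\alpha\ge0$.
\end{itemize}
\end{remark}

\section{Optimal shareholder value}\label{sec:value}

Let $\mathcal C$ be the set of functions on $\mathbb R$ that vanish on $(-\infty,a_0]$ and whose restriction to $[a_0,\infty)$ is $C^1$ with locally Lipschitz derivative. Put
\[
k(t)=\delta+\bar\nu(t).
\]
For $f\in\mathcal C$ and almost every $x>a_0$, define
\begin{align}
\A f(x)&=\tfrac12\sigma^2(x)f''(x)+\mu(x)f'(x)+\int_0^\infty\big(f(x-y)-f(x)\big)\nu(dy)-(\delta+\omega(x))f(x)\nonumber\\
&=\tfrac12\sigma^2(x)f''(x)+\mu(x)f'(x)-\int_{a_0}^xk(x-z)f'(z)\,dz-\omega(x)f(x).\label{eq:A}
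\end{align}
The second form follows from Fubini's theorem. Differential equations below are understood to hold almost everywhere.

\begin{theorem}[Verification]\label{thm:verif}
If $f\in\mathcal C$ is non-negative, $\A f\le0$ on $(a_0,\infty)$, and $f'\ge1$ on $[a_s,\infty)$, then $f\ge V$.
\end{theorem}

\begin{definition}[Barrier strategy]
For $b\ge a_s$, the strategy $D^b$ pays $(x-b)^+$ at time zero and then reflects the surplus downwards at $b$. Its value is denoted by $V_b$.
\end{definition}

Such a strategy exists. Between losses the surplus is a reflected diffusion, obtained from reflected Brownian motion by a change of scale and time, and it is restarted after each loss. Our arguments apply to any version of $D^b$. They therefore also cover the problem posed on a fixed probability space that carries these strategies.

\begin{definition}[Fundamental solution]
Let $\psi\in\mathcal C$ solve $\A\psi=0$ with $\psi'(a_0)=1$, and put $u=\psi'$.
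\end{definition}

This is a linear Volterra equation for $u$. Its solution is unique and strictly positive; see the start of the Appendix.

\begin{theorem}\label{thm:barrier}
For $b\ge a_s$,
\begin{equation}\label{eq:Vb}
V_b(x)=\frac{\psi(x\wedge b)}{u(b)}+(x-b)^+ .
\end{equation}
\end{theorem}

The best barrier should therefore minimise $u$. On $[a_s,\infty)$ we have $\frac12\sigma^2u'=\eta$, where
\begin{equation}\label{eq:eta}
\eta(x)=\int_{a_0}^xk(x-z)u(z)\,dz-\mu(x)u(x)
\end{equation}
is continuous. Our candidate is
\begin{equation}\label{eq:bstar}
b^*=\inf\{b\ge a_s:\eta(b)\ge0\}.
\end{equation}

\begin{lemma}\label{lem:finite}
Under \eqref{eq:T}, $b^*<\infty$.
\end{lemma}

Call a function \emph{single crossing} on an interval if, once non-negative, it stays non-negative. The main task is to prove that $\eta$ is single crossing. The next lemma is the basic tool.

\begin{lemma}\label{lem:cross}
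Let $h>0$, $L\ge0$ and $F$ be Borel and locally bounded, and let $\zeta$ be a locally Lipschitz solution of
\begin{equation}\label{eq:volterra}
\zeta'(x)=h(x)\Big(F(x)+\int_y^xL(x,z)\zeta(z)\,dz\Big),\qquad x\ge y.
\end{equation}
Suppose that $F$ is non-decreasing, that $L(\cdot,z)$ is non-increasing on $[z,\infty)$ for each $z\ge y$, and that $\zeta(y)<0$ or $F\ge0$. Then $\zeta$ is single crossing. Moreover, if $b=\inf\{x\ge y:\zeta(x)\ge0\}$ is finite, then
\[
F_b(x)=F(x)+\int_y^bL(x,z)\zeta(z)\,dz
\]
is non-negative and non-decreasing on $[b,\infty)$.
\end{lemma}

In the next two lemmas, $\nu\ne0$ and both \eqref{eq:T} and Assumption~\ref{ass:J} hold. Define
\[
H(x,z)=k(x-z)-\bar\mu'(x),\qquad a_0\le z\le x.
\]

\begin{lemma}\label{lem:kernel}
Let $K(x,z)$ denote either $k(x-z)$ or $H(x,z)$. Then $K(x,z)\ge\bar\nu(x-z)>0$. For $a_0\le z\le z'$, the ratio $K(x,z)/K(x,z')$ is non-decreasing in $x\in[z',\infty)$.
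\end{lemma}

For $y\ge a_0$, let $u_y>0$ be the solution on $[y,\infty)$ of
\begin{equation}\label{eq:uy}
\tfrac12\sigma^2(x)u_y'(x)=\eta_y(x):=\int_y^xk(x-z)u_y(z)\,dz-\bar\mu(x)u_y(x),\qquad u_y(y)=1.
\end{equation}
This is the analogue of $u$ for a firm with drift $\bar\mu$ and classical ruin at $y$. We will see that $u$ is a positive mixture of these functions. Single crossing is not preserved by sums in general, so part (iii) below is the essential step.

\begin{lemma}\label{lem:pairs}
Let $a_0\le y_1\le y_2$.
\begin{itemize}
\item[(i)] Each $\eta_y$ is single crossing on $[y,\infty)$.
\item[(ii)] $\eta_{y_1}/u_{y_1}\ge\eta_{y_2}/u_{y_2}$ on $[y_2,\infty)$.
\item[(iii)] For all $\gamma_1,\gamma_2\ge0$, the function $\gamma_1\eta_{y_1}+\gamma_2\eta_{y_2}$ is single crossing on $[y_2,\infty)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:shape}
Under \eqref{eq:T} and Assumption~\ref{ass:J}, $\eta$ is single crossing on $[a_s,\infty)$. Hence $u$ is decreasing on $[a_s,b^*]$ and non-decreasing on $[b^*,\infty)$.
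\end{lemma}

This leads to the main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:T} and Assumption~\ref{ass:J} hold. Then the barrier strategy $D^{b^*}$ is optimal, and
\[
V(x)=\frac{\psi(x\wedge b^*)}{\psi'(b^*)}+(x-b^*)^+ .
\]
The function $V$ is concave on $[a_s,\infty)$.
\end{theorem}

To compute the solution, integrate $\A\psi=0$ forward from $a_0$ and stop at the first $b\ge a_s$ with $\eta(b)\ge0$. No matching of constants across zones is needed.

\begin{remark}
If $\nu=0$, then $\eta=\delta\psi-\mu\psi'$. In that case $b^*$ is the first $b\ge a_s$ with $V_b(b)\ge\mu(b)/\delta$, which is the barrier of \citet{AWZ}.
\end{remark}

\section{Expected survival time}\label{sec:survival}

Let $\A_0$ be the operator \eqref{eq:A} with $\delta=0$. Define $\psi_0,\chi\in\mathcal C$ by
\[
\A_0\psi_0=0,\quad \psi_0'(a_0)=1,\qquad\qquad \A_0\chi=1,\quad\chi'(a_0)=0.
\]
As with $u$, we have $\psi_0'>0$.

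\begin{theorem}\label{thm:survival}
For $b\ge a_s$, the expected survival time under $D^b$ is
\begin{equation}\label{eq:mb}
m_b(x):=\E_x\big[T^{D^b}\big]=\frac{\chi'(b)}{\psi_0'(b)}\,\psi_0(x\wedge b)-\chi(x\wedge b).
\end{equation}
\end{theorem}

We now compare two of the designs in \citet[Example~3]{AWZ}. Fix a classical ruin level $a_r$, and use the same $\mu$, $\sigma$ and $\nu$ in both.
\begin{itemize}
\item In the \emph{traditional design} all three thresholds equal $a_r$. Its optimal barrier, value and expected survival time are denoted by $b^{\rm tr}$, $V^{\rm tr}$ and $m^{\rm tr}$.
\item In the \emph{combined design} there is a recovery buffer, with $a_0<a_d=a_r$ and intensity $\omega$, and a solvency level $a\ge a_r$. Its optimal barrier \eqref{eq:bstar} is denoted by $b^*(a)$.
\end{itemize}

\begin{theorem}\label{thm:pareto}
Fix any $a_0<a_r$ and any bounded intensity $\omega$ on $(a_0,a_r)$. Suppose that \eqref{eq:T} and Assumption~\ref{ass:J} hold with $a_s=a_r$. Then
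\[
b^*(a)=\max\{a,b^*(a_r)\},\qquad b^*(a_r)\le b^{\rm tr}.
\]
Moreover, there is $\varepsilon>0$ such that, for every $a\ge a_r$ with $|a-b^{\rm tr}|<\varepsilon$, the combined design satisfies
\[
V_{b^*(a)}(x)>V^{\rm tr}(x)\quad\text{and}\quad m_{b^*(a)}(x)>m^{\rm tr}(x)\qquad\text{for all }x>a_0 .
\]
\end{theorem}

A buffer never raises the barrier that shareholders choose, and a lower barrier can shorten the life of the firm. Setting $a=b^{\rm tr}$ prevents this response. The firm then behaves as before until classical ruin, and may go on operating and paying dividends afterwards.

\section{Special case: exponential losses}\label{sec:exp}

Let $\bar\nu(t)=\lambda e^{-\alpha t}$ with $\lambda,\alpha>0$. With $j(x)=\int_{a_0}^x\bar\nu(x-z)u(z)\,dz$, the equation $\A\psi=0$ becomes the system
\[
\psi'=u,\qquad \tfrac12\sigma^2u'=(\delta+\omega)\psi+j-\mu u,\qquad j'=\lambda u-\alpha j,\qquad (\psi,u,j)(a_0)=(0,1,0).
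\]
The barrier $b^*$ is the first point of $[a_s,\infty)$ at which $\delta\psi+j\ge\mu u$. In this case Theorem~\ref{thm:main} has a converse.

\begin{theorem}\label{thm:sharp}
Let $\bar\nu(t)=\lambda e^{-\alpha t}$ with $\lambda,\alpha>0$. Let $\mu$ be right-continuous on $[a_0,\infty)$ and satisfy \eqref{eq:T}. The following are equivalent.
\begin{itemize}
\item[(i)] Conditions \textup{(J2)} and \textup{(J3)} hold.
\item[(ii)] For every $\kappa\in\mathbb R$, every $a\ge a_s$, and all $\sigma$ and $\omega$ as in Section~\ref{sec:model}, some barrier strategy is optimal in the model with drift $\mu+\kappa$ and solvency level $a$.
\end{itemize}
If \textup{(i)} fails, then \textup{(ii)} fails with $\omega=0$ and a Lipschitz volatility.
\end{theorem}

The criterion does not involve $\lambda$. However rare the losses are, transversality alone no longer guarantees that a barrier is optimal.

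\section{Illustrations}\label{sec:examples}

\subsection{Example 1: credit and debit interest}

Let $a_0\le0\le a_s$ and $\mu(x)=\mu_0+r_+\max(x,0)+r_-\min(x,0)$, with $r_+<\delta$ and $r_-\ge r_+$. The debit rate $r_-$ may exceed $\delta$. The drift is concave, so a barrier is optimal for every loss distribution satisfying (J1), whatever $\sigma$ and $\omega$ are.

This includes Example~3 of \citet{AWZ}, where $\mu(x)=2+0.04x$ and $\delta=0.1$. Without losses they report a traditional barrier of $13.384$, a buffer-only barrier of $11.438$, and a Pareto improvement at solvency level $13$. These values are consistent with Theorem~\ref{thm:pareto}.

\subsection{Example 2: a convex drift}

Let $a_0=a_d=a_s=0$ and $\mu(x)=\mu_0+(1+x)^{-1}$, a premium function used by \citet{MP}. The derivative of $e^{\alpha x}(\delta-\mu'(x))$ has the sign of $\alpha\delta(1+x)^3+\alpha(1+x)-2$. Thus (J2) holds exactly when
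\[
\alpha\ge\frac{2}{1+\delta}.
\]
For such decay rates a barrier is optimal under (J1). For exponential losses with any smaller $\alpha>0$, there are $\mu_0$, $\sigma$ and a solvency level for which no barrier is optimal.

\subsection{Example 3: a convex kink at the solvency level}

In Example~1 of \citet{AWZ} the drift is continuous, with slope $0.05$ just below $a_s$ and slope $0.09$ above it. Since $\bar\mu'(a_s-)=0.09$, condition (J3) fails for every $\alpha$. Without losses, a barrier is optimal for all volatilities, constant shifts of this drift and solvency levels $a\ge a_s$. By Theorem~\ref{thm:sharp}, this statement becomes false once exponential losses of any frequency and mean are added.

\section{Conclusion}\label{sec:conclusion}

Barrier strategies remain optimal in the reduced-form liquidation model under compound Poisson losses with a log-convex tail, provided the drift satisfies transversality and the curvature conditions (J2)--(J3). Under the same assumptions, every recovery buffer can be turned into a strict Pareto improvement by a suitable solvency level. For exponential losses the curvature conditions are exact in the sense of Theorem~\ref{thm:sharp}. We have not determined the exact condition for other log-convex tails, and we have not treated infinite jump activity or vanishing volatility.

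\begin{thebibliography}{99}\small
\bibitem[Albrecher et~al.(2011)]{AGS} Albrecher, H., Gerber, H.U., Shiu, E.S.W., 2011. The optimal dividend barrier in the Gamma--Omega model. \emph{European Actuarial Journal} 1, 43--55.
\bibitem[Albrecher and Thonhauser(2008)]{AT} Albrecher, H., Thonhauser, S., 2008. Optimal dividend strategies for a risk process under force of interest. \emph{Insurance: Mathematics and Economics} 43, 134--149.
\bibitem[Alvarez and Rakkolainen(2009)]{AR} Alvarez, L.H.R., Rakkolainen, T.A., 2009. Optimal payout policy in presence of downside risk. \emph{Mathematical Methods of Operations Research} 69, 27--58.
\bibitem[Avanzi et~al.(2026)]{AWZ} Avanzi, B., Wong, B., Zhu, J., 2026. Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706.
\bibitem[Azcue and Muler(2005)]{AM} Azcue, P., Muler, N., 2005. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical Finance} 15, 261--308.
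\bibitem[Bodnariu et~al.(2026)]{BER} Bodnariu, A., Engler, N., Rodosthenous, N., 2026. Outrunning the Omega clock: a singular control problem for dividend optimisation with ruin and time-in-distress default. arXiv:2601.21705.
\bibitem[Karlin(1968)]{Karlin} Karlin, S., 1968. \emph{Total Positivity}. Stanford University Press.
\bibitem[Li and Palmowski(2018)]{LP} Li, B., Palmowski, Z., 2018. Fluctuations of Omega-killed spectrally negative L\'evy processes. \emph{Stochastic Processes and their Applications} 128, 3273--3299.
\bibitem[Loeffen(2008)]{Loeffen} Loeffen, R.L., 2008. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Annals of Applied Probability} 18, 1669--1680.
\bibitem[Loeffen and Renaud(2010)]{LR} Loeffen, R.L., Renaud, J.-F., 2010. De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance: Mathematics and Economics} 46, 98--108.
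\bibitem[Marciniak and Palmowski(2016)]{MP} Marciniak, E., Palmowski, Z., 2016. On the optimal dividend problem for insurance risk models with surplus-dependent premiums. \emph{Journal of Optimization Theory and Applications} 168, 723--742.
\bibitem[Mata and Renaud(2024)]{MR} Mata, D., Renaud, J.-F., 2024. Optimality of a barrier strategy in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy. arXiv:2409.13849.
\bibitem[Paulsen(2003)]{Paulsen} Paulsen, J., 2003. Optimal dividend payouts for diffusions with solvency constraints. \emph{Finance and Stochastics} 7, 457--473.
\bibitem[Protter(2005)]{Protter} Protter, P.E., 2005. \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.
\bibitem[Quah and Strulovici(2012)]{QS} Quah, J.K.-H., Strulovici, B., 2012. Aggregating the single crossing property. \emph{Econometrica} 80, 2333--2348.
\bibitem[Saarinen(2026)]{Saarinen} Saarinen, H., 2026. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.
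\bibitem[Shreve et~al.(1984)]{SLG} Shreve, S.E., Lehoczky, J.P., Gaver, D.P., 1984. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM Journal on Control and Optimization} 22, 55--75.
\bibitem[Xu et~al.(2026)]{XLXP} Xu, R., Li, B., Xu, X., Palmowski, Z., 2026. Optimal dividends and voluntary liquidation under Omega-type regulatory termination. arXiv:2611.11196.
\end{thebibliography}

\appendix
\section{Proofs}

Two standard facts are used repeatedly.

\medskip\noindent\textbf{Volterra equations.}
Let $h>0$, $L\ge0$ and $F$ be Borel and locally bounded. For each initial value, Picard iteration gives a unique locally Lipschitz solution of \eqref{eq:volterra}. The iteration preserves non-negativity, so
\begin{equation}\label{eq:pos}
\zeta(y)\ge0\ \text{ and }\ F\ge0\quad\Longrightarrow\quad \zeta\ge0\ \text{ and }\ \zeta'\ge hF .
\end{equation}
An equation of the form $\frac12\sigma^2v'+\mu v=F+\int_y^xL(x,z)v(z)\,dz$ reduces to \eqref{eq:volterra} on multiplying $v$ by $\exp\int_y^x2\mu/\sigma^2$. This gives existence and uniqueness of $u$, $u_y$, $\psi_0'$ and $\chi'$, and strict positivity of the first three.

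\medskip\noindent\textbf{It\^o's formula.}
Let $f\in\mathcal C$, $x>a_0$ and $D\in\Pi$, and let $D^c$ be the continuous part of $D$. Let $\theta\le\tau$ be a bounded stopping time such that $R$ is bounded above by a constant on $[0,\theta]$. Then
\begin{align}
f(x)=\E_x\Big[&Z_\theta f(R_\theta)-\int_0^\theta Z_t\,\A f(R_t)\,dt\nonumber\\
&+\int_0^\theta Z_tf'(R_t)\,dD_t^c+\sum_{0\le t\le\theta}Z_t\big(f(R_t+\Delta D_t)-f(R_t)\big)\Big].\label{eq:ito}
\end{align}
To see this, apply between losses the Meyer--It\^o formula for functions with absolutely continuous derivative \citep[Section~IV.7]{Protter}. A loss contributes $f(R_{t-}-\Delta S_t)-f(R_{t-})$, and compensating these terms produces the $\nu$-integral in $\A$. The stochastic integrals have bounded integrands and hence mean zero. Since $\sigma>0$, the occupation times formula shows that $R$ spends no time in Lebesgue null sets, so $\A f$ need only be known almost everywhere. The identity also holds with $\delta=0$.

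\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:verif}}}]
Let $D\in\Pi$. For $n>\max(x,0)$, apply \eqref{eq:ito} at $\theta_n=\tau\wedge n\wedge\inf\{t:R_t\ge n\}$. This is allowed because $R$ has no upward jumps. Dividends are paid only when $R_t\ge a_s$, and $f'\ge1$ on $[a_s,\infty)$. Hence the last two terms in \eqref{eq:ito} add up to at least $\int_{[0,\theta_n]}Z_t\,dD_t$. The first two terms are non-negative. On $\{\tau<\infty\}$ we have $\theta_n=\tau$ for large $n$, and otherwise $\theta_n\to\infty$. Monotone convergence and \eqref{eq:perf} give $f(x)\ge\mathcal P_D(x)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:barrier}}}]
Let $f$ be the right-hand side of \eqref{eq:Vb}. Then $f\in\mathcal C$ and $f'=1$ on $[b,\infty)$. Also $\A f=0$ on $(a_0,b)$, because $f$ is a multiple of $\psi$ on $(-\infty,b]$. Under $D^b$, identity \eqref{eq:ito} becomes
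\[
f(x)=\E_x\big[Z_tf(R_t);\,t<\tau\big]+\E_x\int_{[0,t\wedge\tau]}Z_s\,dD^b_s .
\]
The first term lies between $0$ and $e^{-\delta t}f(b)$. Let $t\to\infty$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:finite}}}]
If $a_s\le x<b^*$, then $u$ decreases on $[a_s,x]$ and $\eta(x)<0$. Therefore
\[
\mu(x)u(x)>\int_{a_0}^xk(x-z)u(z)\,dz\ge\delta(x-a_s)u(x).
\]
By \eqref{eq:T} this is impossible for large $x$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:cross}}}]
We may assume $b<\infty$. If $b=y$, then $\zeta(y)\ge0$. The hypothesis then gives $F_b=F\ge0$, and \eqref{eq:pos} applies.

Let $b>y$, so that $\zeta<0$ on $[y,b)$ and $\zeta(b)=0$. The monotonicity of $F$ and $L$ shows that $F_b$ is non-decreasing. In every left neighbourhood of $b$, the derivative $\zeta'$ is positive on a set of positive measure. Choose $x_n\uparrow b$ at which \eqref{eq:volterra} holds and $\zeta'(x_n)>0$. For $x\ge b$,
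\[
F(x)+\int_y^{x_n}L(x,z)\zeta(z)\,dz\ \ge\ F(x_n)+\int_y^{x_n}L(x_n,z)\zeta(z)\,dz\ >\ 0 .
\]
Letting $n\to\infty$ gives $F_b(x)\ge0$. On $[b,\infty)$, the function $\zeta$ solves \eqref{eq:volterra} with $(b,F_b)$ in place of $(y,F)$. By \eqref{eq:pos} it is non-negative there.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:kernel}}}]
Both kernels have the form $K(x,z)=\bar\nu(x-z)+c(x)$, with $c=\delta$ or $c=\delta-\bar\mu'$. In both cases $e^{\alpha x}c(x)$ is non-negative and non-decreasing. In the second case this follows from \eqref{eq:T} and (J2) on $[a_s,\infty)$, while on $[a_0,a_s]$ the function is constant by the definition of $\bar\mu$. Now write
\[
1-\frac{K(x,z)}{K(x,z')}=\frac{1-\bar\nu(x-z)/\bar\nu(x-z')}{1+c(x)/\bar\nu(x-z')}.
\]
The numerator is non-negative because $\bar\nu$ is non-increasing. It is non-increasing in $x$ because $\bar\nu$ is log-convex. The slopes of the convex function $\log\bar\nu$ increase to $-\alpha$, so $e^{\alpha t}\bar\nu(t)$ is non-increasing. Hence the denominator is positive and non-decreasing in $x$, and the claim follows.
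\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:pairs}}}]
Put $I(x)=\exp\int_{a_0}^x2\bar\mu/\sigma^2$, $q=2/(\sigma^2I)$ and $\zeta_y=I\eta_y$, so that $u_y'=q\zeta_y$.

\smallskip
(i) Write the integral in \eqref{eq:uy} as $\int_0^{x-y}k(t)u_y(x-t)\,dt$. This shows that $\eta_y$ is locally Lipschitz, with
\[
\eta_y'(x)=k(x-y)+\int_y^xk(x-z)u_y'(z)\,dz-\bar\mu'(x)u_y(x)-\bar\mu(x)u_y'(x).
\]
Substituting $u_y(x)=1+\int_y^xu_y'$ and $\bar\mu u_y'=(I'/I)\eta_y$, we obtain
\begin{equation}\label{eq:zeta}
\zeta_y'(x)=I(x)\Big(H(x,y)+\int_y^xH(x,z)q(z)\zeta_y(z)\,dz\Big).
\end{equation}
This is \eqref{eq:volterra} with $h(x)=I(x)H(x,y)$, $F=1$ and $L(x,z)=q(z)H(x,z)/H(x,y)$. By Lemma~\ref{lem:kernel}, $L$ is non-increasing in $x$. Lemma~\ref{lem:cross} gives $b_y\in[y,\infty]$ such that $\zeta_y<0$ on $[y,b_y)$ and $\zeta_y\ge0$ on $[b_y,\infty)$. If $b_y<\infty$, it also shows that
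\begin{equation}\label{eq:Jy}
J_y(x)=1+\int_y^{b_y}\frac{H(x,z)}{H(x,y)}\,q(z)\zeta_y(z)\,dz
\end{equation}
is non-negative and non-decreasing on $[b_y,\infty)$.

\smallskip
(ii) Fix $x_0\ge y_2$. Choose $\gamma$ so that $w=u_{y_1}-\gamma u_{y_2}$ vanishes at $x_0$. For $x\ge y_2$,
\[
(Iw)'(x)=\frac{2I(x)k(x-y_2)}{\sigma^2(x)}\Big(\int_{y_1}^{y_2}\frac{k(x-z)}{k(x-y_2)}u_{y_1}(z)\,dz+\int_{y_2}^x\frac{k(x-z)}{k(x-y_2)}w(z)\,dz\Big).
\]
By Lemma~\ref{lem:kernel}, the first integral is non-negative and non-decreasing in $x$, and the kernel of the second is non-increasing in $x$. Lemma~\ref{lem:cross}, applied to $Iw$, gives $w\ge0$ on $[x_0,\infty)$. As $x_0$ was arbitrary, $u_{y_1}/u_{y_2}$ is non-decreasing. Taking logarithmic derivatives proves (ii) almost everywhere, and continuity extends it to every point.

\smallskip
(iii) By (i) we may assume $\gamma_1,\gamma_2>0$. Let $\zeta=\gamma_1\zeta_{y_1}+\gamma_2\zeta_{y_2}$, and suppose that $\zeta(x_0)\ge0$ for some $x_0\ge y_2$. If $\zeta_{y_2}(x_0)\ge0$, then $\zeta_{y_1}(x_0)\ge0$ by (ii), and both stay non-negative by (i).

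Otherwise $\zeta_{y_2}(x_0)<0<\zeta_{y_1}(x_0)$, so that $b_{y_1}\le x_0<b_{y_2}$. Put $s=\max\{b_{y_1},y_2\}\le x_0$. By \eqref{eq:zeta}, for $x\ge s$,
\[
\zeta'(x)=I(x)H(x,y_2)\Big(F(x)+\int_s^x\frac{H(x,z)}{H(x,y_2)}\,q(z)\zeta(z)\,dz\Big),
\]
where
\begin{align*}
F(x)={}&\gamma_1\frac{H(x,y_1)}{H(x,y_2)}J_{y_1}(x)
+\gamma_1\int_{b_{y_1}}^s\frac{H(x,z)}{H(x,y_2)}\,q(z)\zeta_{y_1}(z)\,dz\\
&+\gamma_2\Big(1+\int_{y_2}^s\frac{H(x,z)}{H(x,y_2)}\,q(z)\zeta_{y_2}(z)\,dz\Big).
\end{align*}
Lemma~\ref{lem:kernel} shows that each of the three terms is non-decreasing on $[s,\infty)$:
\begin{itemize}
\item The first is a product of non-negative non-decreasing functions, by \eqref{eq:Jy}.
\item The second vanishes unless $s=y_2$. In that case $z\le y_2$, so the ratio is non-decreasing in $x$, and $\zeta_{y_1}(z)\ge0$.
\item In the third, $y_2\le z\le s<b_{y_2}$. So the ratio is non-increasing in $x$, and $\zeta_{y_2}(z)<0$.
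\end{itemize}
The kernel in the equation for $\zeta$ is non-increasing in $x$, since $z\ge s\ge y_2$ there. If $s=y_2$, all three terms are non-negative, so $F\ge0$. If $s>y_2$, then $s=b_{y_1}>y_1$. In that case $\zeta_{y_1}(s)=0$, and so $\zeta(s)=\gamma_2\zeta_{y_2}(s)<0$. In either case Lemma~\ref{lem:cross} applies on $[s,\infty)$, and $\zeta\ge0$ on $[x_0,\infty)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{lem:shape}}}]
Suppose first that $\nu=0$, where the argument is classical. Here $\eta=\delta\psi-\mu u$, and so $\eta'+2\mu\sigma^{-2}\eta=(\delta-\mu')u\ge0$ on $[a_s,\infty)$. Thus $\eta(x)\exp\int_{a_s}^x2\mu/\sigma^2$ is non-decreasing, and $\eta$ is single crossing.

Now let $\nu\ne0$, and put
\[
\rho=\frac{2}{\sigma^2}\big(\omega\psi+(\bar\mu-\mu)u\big).
\]
This function is bounded, vanishes on $[a_s,\infty)$, and is non-negative by (J3). The equation $\A\psi=0$ reads
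\begin{equation}\label{eq:forced}
u'(x)=\frac{2}{\sigma^2(x)}\Big(\int_{a_0}^xk(x-z)u(z)\,dz-\bar\mu(x)u(x)\Big)+\rho(x),\qquad u(a_0)=1.
\end{equation}
By Gronwall's inequality, $u_y(x)$ is jointly continuous on $\{a_0\le y\le x\}$, and hence so is $\eta_y(x)$. Define $U(x)=u_{a_0}(x)+\int_{a_0}^xu_y(x)\rho(y)\,dy$. Fubini's theorem and \eqref{eq:uy} give
\[
\tfrac12\sigma^2(x)\big(U'(x)-\rho(x)\big)=\eta_{a_0}(x)+\int_{a_0}^x\eta_y(x)\rho(y)\,dy=\int_{a_0}^xk(x-z)U(z)\,dz-\bar\mu(x)U(x).
\]
So $U$ solves \eqref{eq:forced} with the same $\rho$, and $U=u$ by uniqueness. Consequently
\begin{equation}\label{eq:mixture}
\eta(x)=\eta_{a_0}(x)+\int_{a_0}^{a_s}\eta_y(x)\rho(y)\,dy,\qquad x\ge a_s .
\end{equation}

Fix $a_s\le x_0<x_1$ with $\eta(x_0)\ge0$. By \eqref{eq:mixture}, the vector $(\eta(x_0),\eta(x_1))$ is a positive multiple of the barycentre of a probability measure on the compact set
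\[
Q=\{(\eta_y(x_0),\eta_y(x_1)):a_0\le y\le a_s\}\subset\mathbb R^2 .
\]
The convex hull of $Q$ is compact, so it contains this barycentre. By Carath\'eodory's theorem for cones in the plane, the vector is a non-negative combination of at most two points of $Q$. Lemma~\ref{lem:pairs}(iii) now gives $\eta(x_1)\ge0$.

The statements about $u$ follow from $\frac12\sigma^2u'=\eta$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:main}}}]
By Lemma~\ref{lem:finite}, $b^*$ is finite. Let $f=V_{b^*}$, so that $f'(z)=u(z\wedge b^*)/u(b^*)$. By Lemma~\ref{lem:shape}, $f'$ is non-increasing and at least $1$ on $[a_s,\infty)$. We also have $f\ge0$, and $\A f=0$ on $(a_0,b^*)$.

Fix $x>b^*$. Since $u$ is non-decreasing on $[b^*,x]$, we have $f'(z)\ge u(z)/u(x)$ for every $z\in[a_0,x]$. Therefore
\[
\A f(x)=\mu(x)-\int_{a_0}^xk(x-z)f'(z)\,dz\le\mu(x)-\frac1{u(x)}\int_{a_0}^xk(x-z)u(z)\,dz=-\frac{\eta(x)}{u(x)}\le0 .
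\]
Theorem~\ref{thm:verif} gives $f\ge V$. Equality holds because $f$ is the value of an admissible strategy.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:survival}}}]
Let $f$ be the right-hand side of \eqref{eq:mb}, and write $T=T^{D^b}$. The function $f$ is bounded and belongs to $\mathcal C$. It satisfies $\A_0f=-1$ on $(a_0,b)$ and $f'=0$ on $[b,\infty)$. Use \eqref{eq:ito} with $\delta=0$ and $\theta=t\wedge\tau$. The dividend terms vanish, and $\E_x[Z_s;\,s<\tau]=\mathbb P_x(T>s)$. Hence
\[
\big|f(x)-\E_x[T\wedge t]\big|\le\|f\|_\infty\,\mathbb P_x(T>t).
\]
This shows that $\E_xT<\infty$. The right-hand side therefore tends to zero, and $\E_xT=f(x)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:pareto}}}]
Theorem~\ref{thm:main} applies to the traditional design. By Remark~\ref{rem:geometry}(i) it also applies to the combined design for every $a\ge a_r$. The functions $u$ and $\eta$ of the combined design do not depend on $a$, and $\eta$ is single crossing on $[a_r,\infty)$. Hence $b^*(a)=\max\{a,b^*(a_r)\}$.

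Let $u^{\rm tr}$ and $\eta^{\rm tr}$ be the corresponding functions of the traditional design. The proof of Lemma~\ref{lem:pairs}(ii) uses only that $u_{y_1}$ is positive and satisfies its equation on $[y_2,\infty)$. It is also valid for $\nu=0$, when $k$ is constant. Apply it to $u$ and $u^{\rm tr}$, with $y_1=a_0$, $y_2=a_r$ and drift $\mu$. This gives $\eta/u\ge\eta^{\rm tr}/u^{\rm tr}$ on $[a_r,\infty)$, and so $b^*(a_r)\le b^{\rm tr}$.

Put $b=b^{\rm tr}$. Run $D^b$ in the combined design from $x\ge a_r$, and let $\theta=\inf\{t:R_t\le a_r\}$. Up to time $\theta$ this is the optimally controlled traditional firm, so $\E_x\theta=m^{\rm tr}(x)<\infty$. Apply \eqref{eq:ito} at $\theta\wedge t$ to $V_b$ and, with $\delta=0$, to $m_b$. Letting $t\to\infty$ gives
\[
V_b(x)=V^{\rm tr}(x)+\E_x\big[e^{-\delta\theta}V_b(R_\theta)\big],\qquad m_b(x)=m^{\rm tr}(x)+\E_x\big[m_b(R_\theta)\big].
\]
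The functions $V_b$ and $m_b$ are non-negative, and positive on $(a_0,\infty)$. Before the first loss the surplus is a non-degenerate reflected diffusion, so with positive probability it reaches $a_r$ before any loss occurs. Thus $\mathbb P_x(R_\theta=a_r)>0$, and both expectations are strictly positive.

By \eqref{eq:Vb} and \eqref{eq:mb}, the differences $V_{b'}(x)-V^{\rm tr}(x)$ and $m_{b'}(x)-m^{\rm tr}(x)$ are jointly continuous in $(b',x)\in[a_r,\infty)^2$. They are constant in $x$ for $x\ge\max\{b',b\}$. By compactness they remain positive on $[a_r,\infty)$ for all $b'$ near $b$. Since $b^*(a)\to b$ as $a\to b$, the claim follows for $x\ge a_r$. On $(a_0,a_r)$ it is immediate, because $V^{\rm tr}=m^{\rm tr}=0$ there.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:sharp}}}]
That (i) implies (ii) follows from Theorem~\ref{thm:main} and Remark~\ref{rem:geometry}(i). Suppose that (i) fails, and take $\omega=0$. We choose $a$, $\kappa$ and $\sigma$ so that $D^a$ beats every other barrier strategy but is not optimal.

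\smallskip\noindent\emph{Step 1: the solvency level and the shift.}
We claim that there are points $a_0<p<a<r$, with $a\ge a_s$, such that the graph of $\mu(x)-\delta x$ against $\xi$ lies strictly below the chord from $p$ to $r$ at the point $a$. If (J2) fails, this is the failure of concavity in Remark~\ref{rem:geometry}. If (J2) holds and (J3) fails at $p$, take $a=a_s$ and $r$ close to $a_s$. By right-continuity, $p$ can be moved slightly to the right, so that $p>a_0$.

Equivalently, for some constant $B$, the function $g(x)=\delta x-\mu(x)+Be^{-\alpha x}/\alpha$ satisfies $g(p)=g(r)<g(a)$. By \eqref{eq:T} we have $\delta a-\mu(a)\le\delta r-\mu(r)$, which forces $B>0$. Define $N>1$ by
\[
B=\lambda\big(N(e^{\alpha p}-e^{\alpha a_0})-e^{\alpha p}\big),
\]
and for $x\ge p$ put
\[
G(x)=N\int_{a_0}^pk(x-z)\,dz+\int_p^xk(x-z)\,dz-\mu(x)-\kappa .
\]
Evaluating the integrals shows that $G-g$ is constant. We can therefore choose $\kappa$ so that
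\begin{equation}\label{eq:Gsigns}
G(p)=G(r)<0<G(a).
\end{equation}
From now on $\mu$ denotes the shifted drift $\mu+\kappa$.

\smallskip\noindent\emph{Step 2: the volatility below $a$.}
Let $A=\int_{a_0}^pk(p-z)\,dz>0$. The inequality $G(p)<0$ says that $\mu(p)>NA$. Hence the solution of $v'=A-\mu(p)v$, $v(0)=1$, decreases to a limit below $1/N$. It equals $1/N$ at some time $t_0>0$. For small $\varepsilon>0$ put
\[
\frac{2}{\sigma^2}=\frac{t_0}{\varepsilon}\ \text{ on }[p,p+\varepsilon),\qquad \frac{2}{\sigma^2}=\varepsilon\ \text{ on the rest of }[a_0,a].
\]
The integral $\int_{a_0}^a\sigma^{-2}$ stays bounded as $\varepsilon\to0$. By Gronwall's inequality, $u$ is bounded on $[a_0,a]$ uniformly in $\varepsilon$. Thus $u'=O(\varepsilon)$ outside $[p,p+\varepsilon)$. Since $\mu$ is right-continuous, $v_\varepsilon(t)=u(p+\varepsilon t/t_0)$ satisfies
\[
v_\varepsilon'=A-\mu(p)v_\varepsilon+o(1)\ \text{ uniformly on }[0,t_0],\qquad v_\varepsilon(0)\to1 .
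\]
It follows that $u$ converges boundedly to $1$ on $[a_0,p]$ and to $1/N$ on $(p,a]$.

For $x\ge a$ define
\[
\Gamma(x)=\mu(x)-\int_{a_0}^xk(x-z)\frac{u(z\wedge a)}{u(a)}\,dz .
\]
This function is continuous, equals $\A V_a$ on $(a,\infty)$, and does not depend on the volatility above $a$. By dominated convergence, $\Gamma(x)\to-G(x)$ as $\varepsilon\to0$. In view of \eqref{eq:Gsigns}, we can fix $\varepsilon$ so that
\begin{equation}\label{eq:Gammasigns}
\Gamma(a)<0<\Gamma(r).
\end{equation}
By Gronwall's inequality again, $u$ depends continuously on $\sigma^{-2}\in L^1[a_0,a]$. We may therefore modify $\sigma$ on short intervals to make it Lipschitz on $[a_0,a]$ with $\sigma(a)=1$, while keeping \eqref{eq:Gammasigns}.

\smallskip\noindent\emph{Step 3: the volatility above $a$.}
By \eqref{eq:T}, $\Gamma(x)\le\mu(x)-\delta(x-a)\to-\infty$. Choose $a<r_1<r<r_2$ such that $\Gamma<0$ on $[a,r_1]\cup[r_2,\infty)$. Set $\sigma(x)=1+M(x-r_1)^+$ for $x\ge a$, with $M>0$. The function $w=u/u(a)-1$ satisfies
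\[
\tfrac12\sigma^2(x)w'(x)+\mu(x)w(x)=-\Gamma(x)+\int_a^xk(x-z)w(z)\,dz,\qquad w(a)=0 .
\]
By \eqref{eq:pos}, $w>0$ on $(a,r_1]$, and there it does not depend on $M$. Since $\int_{r_1}^\infty\sigma^{-2}=1/M$, we have $w\to w(r_1)$ uniformly on $[r_1,r_2]$ as $M\to\infty$. Fix $M$ so large that $w>0$ on $(a,r_2]$. Restarted at $r_2$, the equation has a positive initial value and a positive forcing term. So $w>0$ on all of $(a,\infty)$, by \eqref{eq:pos}.

Thus $u(b)>u(a)$ for every $b>a$. By \eqref{eq:Vb}, $V_b(a)<V_a(a)$, so no barrier above $a$ is optimal.

\smallskip\noindent\emph{Step 4: the barrier $a$ is not optimal.}
Choose a bounded open interval in $(a,\infty)$ that contains $r$ and on which $\Gamma>0$. Start at $r$, and let $\theta$ be the minimum of $1$ and the exit time from this interval. Let $D$ pay nothing before $\theta$ and follow $D^a$ from then on. Applying \eqref{eq:ito} to $V_a$, as in the proof of Theorem~\ref{thm:barrier}, gives
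\[
\mathcal P_D(r)=V_a(r)+\E_r\int_0^\theta e^{-\delta t}\,\Gamma(R_t)\,dt>V_a(r).
\]
Hence no barrier strategy is optimal.
\end{proof}

\end{document}
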